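\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sd}{\operatorname{sd}}

\title{\bf Precommitted Agents Beyond Quasi-Hyperbolic Discounting:\\ Eventually Stationary Optimal Policies and Minimax Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eshwar showed that a precommitted agent with quasi-hyperbolic (QH) preferences has an optimal policy that is stationary after one step, and that this policy can be learned asymptotically. We treat both questions for a general discount function $d(t)\to0$. (i) We give a necessary and sufficient condition on $d$ for every finite Markov decision process to have an optimal policy that is stationary after finitely many steps. The condition holds for every mixture of exponentials, and in particular for hyperbolic discounting, where any Blackwell optimal policy can serve as the stationary part. (ii) For every nonincreasing summable $d$, we show that the minimax loss after $n$ samples per state-action pair is $\sum_{t\ge1}d(t)\min\{1,\sqrt{t/n}\}$, up to logarithmic factors and for all $n\ge1$.
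\end{abstract}

\section{Introduction}

Reinforcement learning (RL) usually gives weight $\gamma^t$ to a reward that arrives after $t$ steps. This choice is what makes a stationary policy optimal in a Markov decision process (MDP). Human choices are better described by hyperbolic weights $(1+kt)^{-\alpha}$ \cite{lp}. The quasi-hyperbolic (QH) weights $1,\sigma\gamma,\sigma\gamma^2,\dots$ are a tractable substitute for these \cite{laibson}. With non-exponential weights, the agent's ranking of plans changes as time passes. We study the \emph{precommitted} agent \cite{strotz}, who chooses a policy at time zero and keeps to it.

Eshwar \cite{eshwar} showed that under QH discounting such an agent has a deterministic optimal policy that is stationary after the first step. Wider classes of weights have been studied in operations research. Feinberg and Shwartz \cite{fs} obtained eventually stationary optimal policies for finite sums of discounted criteria. Carmon and Shwartz \cite{cs} extended this to \emph{exponentially representable} weights $\sum_i c_i\beta_i^t$ with $1>\beta_1>\beta_2>\cdots>0$, and showed that the conclusion can fail for other weights, even monotone ones. Theirs is the widest class of discount functions for which we know the result to have been proved. Its members are asymptotic to a single exponential, so it contains no hyperbolic discount function.

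On the learning side, \cite{eshwar} gives a convergent Q-learning algorithm without a rate. For exponential discounting the minimax rate is known from \cite{azar,sidford,aky,li}, and up to constants from \cite{zc}. Fedus et al.\ \cite{fedus} learn hyperbolic values by writing the weights as a mixture of exponentials, following Sozou \cite{sozou}. Mandal et al.\ \cite{mandal} prove regret upper bounds for summable weights in an online model, which differs from the sampling model used here. We know of no earlier matching upper and lower bounds for a general discount function.

\medskip
\noindent\textbf{Contributions:}
\begin{enumerate}
\item We determine exactly which discount functions admit eventually stationary optimal policies in all finite MDPs (Theorem~\ref{th:main}). Summability is not required, so $1/(1+kt)$ is covered.
\item We show that a fixed number $N$ of non-stationary steps suffices for all MDPs only if the weights are geometric from time $N$ on (Theorem~\ref{th:fixed}). The one-step structure of \cite{eshwar} therefore characterizes weights of QH type.
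\item We determine the minimax learning rate, up to logarithmic factors, for every nonincreasing summable discount function (Theorems~\ref{th:upper} and~\ref{th:lower}).
\end{enumerate}

\noindent\textbf{Organization:} Section~\ref{sec:setup} introduces the model and states the structural theorems. Section~\ref{sec:eval} analyzes the advantages of a stationary policy. Section~\ref{sec:control} proves the structural theorems and then gives the learning algorithm and the lower bound. Section~\ref{sec:examples} applies the results to specific discount functions.

\section{Setup and Preliminaries}
\label{sec:setup}

\subsection{Setup}

A finite MDP $(\cS,\cA,P,r)$ has finite state and action sets, transition probability vectors $P_{sa}$, and rewards $r(s,a)\in\bR$. Policies may depend on the history and may use private randomness. We write $\|\cdot\|$ for the maximum norm.

A \emph{discount function} is a sequence $d(0),d(1),\ldots\ge0$ with $d(t)\to0$. For a policy $\nu$, put
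\[
J_T^\nu(s)=\bE^\nu\Big[\sum_{t<T}d(t)\,r(s_t,a_t)\ \Big|\ s_0=s\Big].
\]
A policy $\nu^*$ is \emph{optimal} if $\liminf_{T\to\infty}\,[J_T^{\nu^*}(s)-J_T^\nu(s)]\ge0$ for all $s$ and $\nu$. This is the overtaking criterion. If $d$ is summable, then $V_\nu=\lim_TJ_T^\nu$ exists, and optimality means $V_{\nu^*}=V^*:=\sup_\nu V_\nu$.

A \emph{rule} maps states to distributions over actions. An \emph{$N$-step non-stationary policy} $(\mu_0,\dots,\mu_{N-1},\bar\pi)$ uses the rule $\mu_t$ at each time $t<N$ and the rule $\pi$, called its \emph{tail}, from time $N$ on. A policy of this form for some $N$ is \emph{eventually stationary}. A deterministic rule is \emph{Blackwell optimal} if it is optimal under exponential discounting for all $\gamma<1$ close enough to $1$. Every finite MDP has such a rule \cite{blackwell}.

\subsection{Regular Discount Functions}

Let $\theta$ be the shift, $(\theta x)(t)=x(t+1)$. For a bounded sequence $x$ and a power series $F(z)=\sum_kf_kz^k$ with $\sum_k|f_k|<\infty$, set $(F(\theta)x)(t)=\sum_kf_k\,x(t+k)$. Products of series correspond to compositions of these operators. A real sequence \emph{settles} if it is eventually nonnegative or eventually nonpositive.

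\begin{defi}
Put $d_0=d$. Given $d_i$, consider two cases.
\begin{enumerate}[label=(\roman*)]
\item If $d_i$ is eventually zero, put $\rho_i=0$.
\item If $d_i$ is eventually positive or eventually negative, and $d_i(t+1)/d_i(t)$ converges, let $\rho_i$ be the limit.
\end{enumerate}
In either case put $d_{i+1}=(\theta-\rho_i)d_i$. We call $d$ \emph{regular} if one of the two cases occurs for every $i\ge0$.
\end{defi}

Each $d_i$ tends to zero, so $\rho_i\in[0,1]$. For QH weights with $\sigma\gamma>0$, we have $\rho_0=\gamma$ and $d_1$ is eventually zero.

\begin{lemma}
\label{lem:sign}
Let $d$ be a discount function, and let $F$ be a real rational function with no pole in $|z|\le1$.
\begin{enumerate}[label=(\roman*)]
\item If $p(\theta)d$ settles for every real polynomial $p$, then $d$ is regular.
\item If $d$ is regular, then $F(\theta)d$ settles.
\item If $d$ is regular and $\rho_0=1$, then $d$ is eventually decreasing. If moreover $F(\gamma)\le0$ for all $\gamma<1$ close to $1$, then $F(\theta)d$ is eventually nonpositive.
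\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $d_i$ has been defined and is not eventually zero. It has the form $p(\theta)d$, so $d_i$ and all the sequences $(\theta-c)d_i$, $c\in\bR$, settle. Let $x=\pm d_i$ be eventually nonnegative. If $x$ had infinitely many zeros, then $(\theta-1)x$ would take both signs infinitely often. Hence $x$ is eventually positive. If some $c$ lay strictly between the lower and upper limits of $x(t+1)/x(t)$, then $(\theta-c)x$ would not settle. So this ratio converges in $[0,\infty]$, and the limit is at most $1$ because $x\to0$.

(ii) Assume $F\not\equiv0$. Divide $F$ by $z-\rho_0$, $z-\rho_1,\dots$ in turn, for as long as the current quotient vanishes at the next $\rho_i$. Each division lowers the degree of the numerator, so we arrive at
\[
F(z)=F_i(z)\prod_{j<i}(z-\rho_j),\qquad F_i(\rho_i)\ne0,
\]
where $F_i$ has no pole in $|z|\le1$. Then $F(\theta)d=F_i(\theta)d_i$. If $d_i$ is eventually zero, so is this sequence. Otherwise, choose $1<R'<R$ such that the Taylor coefficients of $F_i$ are $O(R^{-k})$. For large $t$ we have $|d_i(t+k)/d_i(t)|\le(R')^k$ for all $k$. For fixed $k$ this ratio tends to $\rho_i^k$. Dominated convergence gives
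\begin{equation}
\label{eq:asym}
\frac{(F(\theta)d)(t)}{d_i(t)}\longrightarrow F_i(\rho_i)\neq0 ,
\end{equation}
so $F(\theta)d$ settles.

(iii) Suppose $\rho_i=1$. Then $|d_i(t)|^{1/t}\to1$, and $d_i(t)=-\sum_{k\ge t}d_{i+1}(k)$. Thus $d_{i+1}$ is not eventually zero, and its eventual sign is opposite to that of $d_i$. Also $\rho_{i+1}=1$, since otherwise $d_{i+1}$, and with it $d_i$, would decay exponentially. By induction, every $\rho_i$ equals $1$ and $d_i$ has eventual sign $(-1)^i$. The case $i=1$ says that $d$ is eventually decreasing. If $F\not\equiv0$, then by \eqref{eq:asym} the eventual sign of $F(\theta)d$ is that of $(-1)^iF_i(1)$. This is the sign of $F(\gamma)=(\gamma-1)^iF_i(\gamma)$ just below $1$.
\end{proof}

\subsection{$N$-Step Non-Stationary Representation}

The following is our main result. It is proved in Section~\ref{sec:control}.

\begin{theorem}[Characterization of Eventual Stationarity]
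\label{th:main}
For a discount function $d$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $d$ is regular.
\item $p(\theta)d$ settles for every real polynomial $p$.
\item Every finite MDP has an eventually stationary optimal policy.
\item Every finite MDP has a deterministic eventually stationary optimal policy.
\end{enumerate}
If $d$ is summable, they are also equivalent to:
\begin{enumerate}[label=(\alph*),start=5]
\item For every finite MDP, state $s$ and policy $\nu$, some eventually stationary policy has value $V_\nu(s)$ at $s$.
\end{enumerate}
Suppose $d$ is regular. If $\rho_0=1$, any Blackwell optimal rule can serve as the tail in (d). If $\rho_0<1$ and $d$ is not eventually zero, the tail can be chosen to be optimal for exponential discounting with factor $\rho_0$.
\end{theorem}

The number of non-stationary steps in Theorem~\ref{th:main} depends on the MDP. This cannot be avoided.

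\begin{theorem}[Fixed Number of Steps]
\label{th:fixed}
Fix $N\ge0$. Every finite MDP has an optimal $N$-step non-stationary policy if and only if there is $\gamma\in[0,1)$ with $d(t+1)=\gamma d(t)$ for all $t\ge N$.
\end{theorem}

\begin{remark}
Statement (e) extends \cite[Theorem 1]{eshwar}, with the initial state fixed. That theorem asserts equality at all initial states at once, which can fail. Take a deterministic path $x_2\to x_1\to x_0\to\bot$, where $\bot$ is absorbing. The only reward is at $x_0$, where one action pays $1$ and the other pays $0$. A policy that takes the reward at time $1$ but not at time $2$ has QH values $\sigma\gamma$ at $x_1$ and $0$ at $x_2$. A one-step non-stationary policy has values $\sigma\gamma b$ and $\sigma\gamma^2b$ for a single $b\in[0,1]$. These cannot agree when $\sigma\gamma>0$. The result of \cite{eshwar} on optimal policies is not affected.
\end{remark}

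\section{Policy Evaluation}
\label{sec:eval}

Fix a deterministic rule $\pi$, with transition matrix $P_\pi$ and reward vector $r_\pi$. Its exponentially discounted value is $V_\pi^z=(I-zP_\pi)^{-1}r_\pi$. The corresponding advantage of action $a$ in state $s$ is the rational function
\begin{equation}
\label{eq:G}
G(z)=r(s,a)+zP_{sa}V^z_\pi-V^z_\pi(s)=\sum_{k\ge0}u_kz^k .
\end{equation}
Its coefficients are $u_0=r(s,a)-r_\pi(s)$ and $u_k=P_{sa}P_\pi^{k-1}r_\pi-(P_\pi^kr_\pi)(s)$ for $k\ge1$, so they are bounded. The advantage at time $t$ under $d$ is
\[
A_t^\pi(s,a)=\sum_{k\ge0}u_k\,d(t+k),
\]
whenever the series converges. It is zero for $a=\pi(s)$.

\begin{lemma}
\label{lem:adv}
Let $d$ be regular. Suppose the series $A_t^\pi(s,a)$ converges for each $t$ and tends to $0$ as $t\to\infty$. Then the sequence $A_t^\pi(s,a)$ settles. If $\rho_0=1$ and $\pi$ is Blackwell optimal, it is eventually nonpositive.
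\end{lemma}

\begin{proof}
The eigenvalues of a stochastic matrix have modulus at most one. Those of modulus one are roots of unity by Perron--Frobenius theory, and they are semisimple because the powers of the matrix are bounded. So for some integer $q\ge1$, the function $F(z)=(1-z^q)G(z)$ has no pole in $|z|\le1$. Write $A_t=A_t^\pi(s,a)$. Subtracting two convergent series gives $A_t-A_{t+q}=(F(\theta)d)(t)$. Since $A_t\to0$,
\[
A_t=\sum_{j\ge0}(F(\theta)d)(t+jq).
\]
The first claim now follows from Lemma~\ref{lem:sign}(ii). If $\pi$ is Blackwell optimal, the Bellman equation gives $G(\gamma)\le0$, and hence $F(\gamma)\le0$, for $\gamma<1$ close to $1$. Lemma~\ref{lem:sign}(iii) gives the second claim.
\end{proof}

The next lemma is the usual verification argument. It also holds when the action set depends on the state.

\begin{lemma}
\label{lem:verify}
Suppose vectors $W_t\in\bR^{\cS}$, $t\ge N$, tend to $0$ and satisfy
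\begin{equation}
\label{eq:bellman}
W_t(s)=\max_a\,[\,d(t)r(s,a)+P_{sa}W_{t+1}\,],
\end{equation}
with the maximum attained at $a=\pi(s)$. Then some deterministic policy $\nu^*=(\mu_0,\dots,\mu_{N-1},\bar\pi)$ is optimal, and $J_T^{\nu^*}$ converges.
\end{lemma}

\begin{proof}
Define $W_{N-1},\dots,W_0$ by \eqref{eq:bellman}, and let $\mu_t$ attain the maximum at time $t$. Telescoping gives $J_T^\nu(s)+\bE^\nu W_T(s_T)\le W_0(s)$ for every $\nu$, with equality for $\nu^*$. Now use $W_T\to0$.
\end{proof}

\section{Optimal Control}
\label{sec:control}

\subsection{Structure of the Optimal Policy}

Lemma~\ref{lem:sign} shows that (a) and (b) of Theorem~\ref{th:main} are equivalent, and (d) clearly implies (c). To obtain (b) from (c), we encode a polynomial $p(z)=p_0+\dots+p_kz^k$ in an MDP $M_p$.

The states of $M_p$ are $o,y_0,\dots,y_k,\bot$. State $\bot$ is absorbing and pays nothing. State $o$ pays nothing and moves to $o$ or $y_0$ with probability $1/2$ each. The only choice is at $y_0$. \emph{Declining} pays nothing and leads to $\bot$. \emph{Accepting} starts the deterministic path $y_0\to\dots\to y_k\to\bot$, along which $y_i$ pays $p_i$.

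\begin{lemma}
\label{lem:gadget}
If $M_p$ has an optimal $N$-step non-stationary policy, then $p(\theta)d$ does not take both a positive and a negative value on $\{t\ge N\}$.
\end{lemma}

\begin{proof}
Let $x=p(\theta)d$. Let $b_t$ be the probability of accepting at time $t$, given that the state is then $y_0$. The total absolute reward along a trajectory is bounded, so
\begin{equation}
\label{eq:gadget}
\lim_TJ_T(y_0)=b_0\,x(0),\qquad \lim_TJ_T(o)=\sum_{t\ge1}2^{-t}\,b_t\,x(t).
\end{equation}
Every sequence $(b_t)$ in $[0,1]$ is realized by some policy. An optimal policy must therefore have $b_t=1$ when $x(t)>0$ and $b_t=0$ when $x(t)<0$. For an $N$-step non-stationary policy, $b_t$ is constant on $t\ge N$.
\end{proof}

This proves (c)$\Rightarrow$(b). It also yields Theorem~\ref{th:fixed}, whose case $N=0$ is a form of the classical link between time consistency and geometric weights \cite{strotz,lh}.

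\begin{proof}[Proof of Theorem~\ref{th:fixed}]
If $d(t+1)=\gamma d(t)$ for $t\ge N$, apply Lemma~\ref{lem:verify} with $W_t=d(t)V_*^\gamma$, where $V_*^\gamma$ is the optimal $\gamma$-discounted value. For $N=1$ this is the argument of \cite{eshwar}.

Conversely, suppose $N$ steps always suffice. By Lemma~\ref{lem:gadget} with $\deg p\le1$, no linear form takes both signs on the vectors $(d(t),d(t+1))$, $t\ge N$. No two of these vectors are then linearly independent, so they lie on one line through the origin. Either $d(t)=0$ for all $t\ge N$, or $d(N)>0$ and $d(t+1)=\gamma d(t)$ for all $t\ge N$ with a fixed $\gamma\ge0$. In the second case $\gamma<1$ because $d\to0$.
\end{proof}

\subsection{Existence of a Deterministic Optimal Policy}

We now complete the proof of the main theorem. The first step follows Blackwell's policy improvement argument \cite{blackwell}, with ``for all large $t$'' in place of ``for all $\gamma$ close to $1$''.

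\begin{proof}[Proof of Theorem~\ref{th:main}]
It remains to prove (a)$\Rightarrow$(d), the claims about the tail, and the equivalence with (e). In Steps 1 and 2, $d$ is regular.

\smallskip
\emph{Step 1: summable $d$.} For a deterministic rule $\pi$, put $W_t^\pi=\sum_kd(t+k)P_\pi^kr_\pi$. Then $W_t^\pi\to0$ and
\[
A_t^\pi(s,a)=d(t)r(s,a)+P_{sa}W_{t+1}^\pi-W_t^\pi(s),
\]
so Lemma~\ref{lem:adv} applies. Write $\pi'\succ\pi$ if $W_t^{\pi'}\ge W_t^\pi$ for all large $t$ and $W_t^{\pi'}\ne W_t^\pi$ for infinitely many $t$. This is a strict partial order on a finite set. Let $\pi$ be a maximal element.

Suppose $A_t^\pi(s,a)>0$ for infinitely many $t$. By Lemma~\ref{lem:adv}, $A_t^\pi(s,a)\ge0$ for all large $t$. Let $\pi'$ agree with $\pi$ except that $\pi'(s)=a$, and let $\mathbf 1_s$ be the indicator vector of $s$. Then
\[
W_t^{\pi'}-W_t^\pi=A_t^\pi(s,a)\mathbf 1_s+P_{\pi'}(W_{t+1}^{\pi'}-W_{t+1}^\pi)=\sum_{k\ge0}A_{t+k}^\pi(s,a)\,P_{\pi'}^k\mathbf 1_s .
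\]
Hence $\pi'\succ\pi$, a contradiction. So there is $N$ with $A_t^\pi(s,a)\le0$ for all $s,a$ and all $t\ge N$. Lemma~\ref{lem:verify} gives (d).

If $\rho_0=1$, Lemma~\ref{lem:adv} gives the same inequalities for any Blackwell optimal $\pi$. If $\rho_0<1$ and $d$ is not eventually zero, dominated convergence gives $A_t^\pi(s,a)/d(t)\to G(\rho_0)$. Thus $G(\rho_0)\le0$ for every pair $(s,a)$, and $\pi$ is optimal for the discount factor $\rho_0$.

\smallskip
\emph{Step 2: non-summable $d$.} The ratio test forces $\rho_0=1$, so $d$ is eventually decreasing by Lemma~\ref{lem:sign}(iii). Let $\pi$ be Blackwell optimal. Its gain $g$ and bias $h$ satisfy \cite[Section 8.2]{puterman}
\[
P_\pi g=g,\qquad g+h=r_\pi+P_\pi h,\qquad V_\pi^\gamma=\frac{g}{1-\gamma}+h+o(1)\quad(\gamma\uparrow1).
\]
Substituting in \eqref{eq:G}, we get for every $(s,a)$
\[
0\ge G(\gamma)=\frac{P_{sa}g-g(s)}{1-\gamma}+r(s,a)-P_{sa}g+P_{sa}h-h(s)+o(1).
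\]
Therefore $P_{sa}g\le g(s)$. Call $a$ \emph{conserving} at $s$ if equality holds. For conserving actions, the display also gives $r(s,a)+P_{sa}h\le g(s)+h(s)$. So if $C$ is large enough, $h'=h+Cg$ satisfies
\begin{equation}
\label{eq:hprime}
r(s,a)\le g(s)+h'(s)-P_{sa}h'\qquad\text{for all }s,a .
\end{equation}

Let $M'$ be the MDP with only the conserving actions and with rewards $r'(s,a)=r(s,a)-g(s)$. The rule $\pi$ is available in $M'$. The vectors $P_\pi^kr'_\pi=P_\pi^kh-P_\pi^{k+1}h$ have partial sums of norm at most $2\|h\|$. By summation by parts, $W_t=\sum_kd(t+k)P_\pi^kr'_\pi$ converges, and $\|W_t\|\le2\|h\|\,d(t)$ for large $t$. For a conserving action, replacing $r$ by $r'$ leaves the coefficients $u_k$ unchanged. Hence
\[
A_t^\pi(s,a)=d(t)r'(s,a)+P_{sa}W_{t+1}-W_t(s)\longrightarrow0 .
\]
By Lemmas~\ref{lem:adv} and~\ref{lem:verify}, $M'$ has a deterministic optimal policy $\nu^*$ with tail $\pi$, and its returns in $M'$ converge.

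Now fix an initial state $s$ and a policy $\nu$ of the original MDP, and put $\Gamma_T=\sum_{t<T}d(t)$. Suppose first that $\nu$ almost surely uses only conserving actions. Then $\bE^\nu g(s_t)=g(s)$ for all $t$, so $J_T^\nu(s)$ equals $g(s)\Gamma_T$ plus the return of $\nu$ in $M'$. The same holds for $\nu^*$. This gives the optimality inequality against $\nu$, and also $J_T^{\nu^*}(s)=g(s)\Gamma_T+O(1)$.

Otherwise, the nonincreasing sequence $\bE^\nu g(s_t)$ is eventually at most $g(s)-c$ for some $c>0$. By \eqref{eq:hprime},
\[
J_T^\nu(s)\le\sum_{t<T}d(t)\,\bE^\nu g(s_t)+\sum_{t<T}d(t)\,\bE^\nu[h'(s_t)-h'(s_{t+1})]\le(g(s)-c)\,\Gamma_T+O(1).
\]
Here the second sum is bounded because $d$ has bounded variation. Since $\Gamma_T\to\infty$, we get $J_T^{\nu^*}(s)-J_T^\nu(s)\to\infty$. Thus $\nu^*$ is optimal.

\smallskip
\emph{Step 3: statement (e).} Let $d$ be summable and assume (d). Applying (d) to $r$ and to $-r$ gives an $N$ for which both the largest and the smallest value at $s$ are attained by $N$-step non-stationary policies. These policies form a product of simplices, on which the value at $s$ is continuous. The intermediate value theorem gives (e).

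Conversely, apply (e) in $M_p$ to a policy that maximizes the value at $o$. By \eqref{eq:gadget}, the argument of Lemma~\ref{lem:gadget} shows that $p(\theta)d$ settles. So (e) implies (b).
\end{proof}

\subsection{Sample-Based Algorithm}

We now suppose that $P$ is unknown. The sampling model is that of $n$ iterations of QH Q-learning in \cite{eshwar}. Regularity of $d$ is not needed.

\begin{enumerate}[label=$\mathcal{A}_\arabic*$.,ref=$\mathcal{A}_\arabic*$,leftmargin=*]
\item\label{a:d} \textbf{Discount function:} $d$ is known, nonincreasing and summable.
\item\label{a:r} \textbf{Rewards:} $r$ is known and takes values in $[0,1]$.
\item\label{a:s} \textbf{Samples:} the learner receives $n$ draws from each $P_{sa}$, all independent. Their empirical distribution is $\hat P_{sa}$.
\end{enumerate}
For $\delta\in(0,1)$, define
\[
\Phi(n)=\sum_{t\ge1}d(t)\min\big\{1,\sqrt{t/n}\big\},\qquad D(t)=\sum_{u\ge t}d(u),\qquad \Lambda=\ln\frac{8n^3|\cS||\cA|}{\delta}.
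\]
Note that $\Lambda>2$ and $D(1)\le\sqrt n\,\Phi(n)$.

The difficulty is that the empirical value functions depend on the samples. For exponential discounting, this dependence is removed by fixing the value of one state, which is a single number \cite{aky}. With general weights there is one such number for each time step, and a union bound over all of them is too costly. We therefore replace time by a random clock with few phases, in the spirit of Carr's randomization of maturities \cite{carr}. Phases near time $t$ will have length about $t^2/n$, up to logarithmic factors. This is short enough to approximate $d$ and long enough for the union bound.

\subsubsection{The Clock MDP}

Suppose $n\ge512\Lambda^2$, and let $m=2^J\ge2$ be the largest power of two not exceeding $n/(256\Lambda^2)$. For $0\le j<J$, cut the \emph{block} $[2^j,2^{j+1})$ into intervals of length $\max\{1,4^j/m\}$. Together with $[0,1)$, these intervals are the \emph{phases} $[t_k,t_{k+1})$, $0\le k<K$, where $t_0=0$, $t_1=1$ and $t_K=m$. Their lengths $\ell_k$ satisfy $\ell_k-1\le t_k^2/m$.

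Block $j$ contains at most $m/2^j$ phases, so $K-k\le2m/2^j$ for every phase $k$ in block $j$. Using $K\le m$ and $2J+1\le\Lambda$, we obtain
\begin{equation}
\label{eq:budget}
\frac\Lambda n\sum_{k<K}\ell_k(K-k)\le\frac{\Lambda m(2J+1)}{n}\le\frac1{256}.
\end{equation}

The \emph{clock} $\kappa_t$ starts at $0$ and is absorbed at $K$. At each step it moves from $k<K$ to $k+1$ with probability $1/\ell_k$ and otherwise stays, independently of the MDP. The \emph{clock MDP} has states $(s,k)$ and rewards $w_kr(s,a)$, where $w_k=d(t_{k+1}-1)$ for $k<K$ and $w_K=0$. Its criterion is the expected total reward.

For a function $f$ of $(s,k)$, write $f_k^+=(1-1/\ell_k)f(\cdot,k)+f(\cdot,k+1)/\ell_k$. The optimal value $U$ of the clock MDP solves
\begin{equation}
\label{eq:clock}
U(s,k)=\max_a\,[\,w_kr(s,a)+P_{sa}U_k^+\,],\qquad U(\cdot,K)=0 .
\end{equation}
Given $U(\cdot,k+1)$, this is an ordinary Bellman equation for $U(\cdot,k)$ with discount factor $1-1/\ell_k$, so the solution is unique. Let $\hat U$ be the solution with $\hat P$ in place of $P$. Both $U(s,k)$ and $\hat U(s,k)$ lie between $0$ and $\sum_{k\le i<K}\ell_iw_i\le D(t_k)$.

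\begin{algorithm}[ht]
\caption{Planning with a Random Clock}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} discount function $d$, rewards $r$, sample size $n$, empirical kernel $\hat P$, confidence level $\delta$
\STATE If $n<512\Lambda^2$, return any policy that maximizes $r(s,\cdot)$ at time $0$
\STATE Construct the phases and set $\hat U(\cdot,K)=0$
\FOR{$k=K-1,\dots,0$}
\STATE Solve \eqref{eq:clock} with $\hat P$ for $\hat U(\cdot,k)$, and let $\hat\pi(s,k)$ attain the maximum
\ENDFOR
\STATE Return the policy $\hat\nu$ that simulates the clock and plays $\hat\pi(s_t,\kappa_t)$, with $\hat\pi(\cdot,K)$ arbitrary
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Finite-Sample Guarantee]
\label{th:upper}
Under \ref{a:d}, \ref{a:r} and \ref{a:s}, for every $n\ge1$, the output $\hat\nu$ of Algorithm~\ref{alg} satisfies
\[
\|V^*-V_{\hat\nu}\|\le400\,\Lambda\,\Phi(n)
\]
with probability at least $1-\delta$.
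\end{theorem}

\subsubsection{Analysis}

If $n<512\Lambda^2$, the loss is at most $D(1)\le23\Lambda\Phi(n)$. So assume $n\ge512\Lambda^2$. We need three lemmas.

\begin{lemma}
\label{lem:clock}
The clock error $B:=\bE\sum_t|w_{\kappa_t}-d(t)|$ is at most $184\Lambda\Phi(n)$.
\end{lemma}

\begin{proof}
For $u\ge1$, let $c_u=d(u-1)-d(u)\ge0$ and $k(u)=\max\{k\le K:t_k\le u\}$. Let $\tau_k$ be the time at which the clock reaches $k$. Then
\[
d(t)=\sum_uc_u\mathbf 1\{t<u\},\qquad w_{\kappa_t}=\sum_uc_u\mathbf 1\{t<\tau_{k(u)}\},
\]
so $B\le\sum_uc_u\,\bE|\tau_{k(u)}-u|$. The variable $\tau_k$ is a sum of independent geometric variables. It has mean $t_k$ and variance $\sum_{i<k}\ell_i(\ell_i-1)\le t_k^3/m$.

Put $\varphi(t)=\min\{1,\sqrt{t/m}\}$. For $u=1$ we have $\tau_{k(u)}=u$. For $2\le u<m$ we have $\bE|\tau_{k(u)}-u|\le\sqrt{u^3/m}+u^2/m\le2u\varphi(u)$. For $u\ge m$ we have $\bE|\tau_K-u|\le m+(u-m)=u\varphi(u)$. By concavity, $\sum_{t<u}\varphi(t)\ge(u-1)\varphi(u)/2\ge u\varphi(u)/4$ for $u\ge2$. Therefore
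\[
B\le8\sum_uc_u\sum_{t<u}\varphi(t)=8\Phi(m)\le8\sqrt{n/m}\;\Phi(n).
\]
Finally, $n/m<512\Lambda^2<(23\Lambda)^2$.
\end{proof}

Let $\sd_{sa}(v)$ be the standard deviation of $v(s')$ for $s'\sim P_{sa}$. Put
\[
f=\hat U-U,\qquad \xi(s,k,a)=|(\hat P_{sa}-P_{sa})\hat U_k^+|,\qquad \eta=D(1)/n^2 .
\]
We split $\hat U$ into a fixed part and a small remainder, as in variance reduction \cite{sidford}. The factor $K-k$ from the union bound then multiplies only the remainder.

\begin{lemma}
\label{lem:conc}
With probability at least $1-\delta$, for all $s$, $a$ and $k<K$,
\begin{equation}
\label{eq:conc}
\xi(s,k,a)\le\sqrt{\tfrac{2\Lambda}{n}}\,\sd_{sa}(U_k^+)+\tfrac{2\Lambda}{n}\|U_k^+\|+\sqrt{\tfrac{2\Lambda(K-k)}{n}}\,\sd_{sa}(f_k^+)+\tfrac{2\Lambda(K-k)}{n}\|f\|+3\eta .
\end{equation}
\end{lemma}

\begin{proof}
If $v\in\bR^{\cS}$ is independent of $\hat P_{sa}$, Bernstein's inequality gives
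\begin{equation}
\label{eq:bern}
|(\hat P_{sa}-P_{sa})v|\le\sqrt{2\lambda/n}\;\sd_{sa}(v)+2\lambda\|v\|/n
\end{equation}
with probability at least $1-2e^{-\lambda}$.

Fix $s,a,k$, and put $R=K-k$ and $k'=\max\{k,1\}$. Since $\ell_0=1$, the vector $f_k^+$ involves only phases $i\ge k'$. For $y=(y_i)_{k'\le i<K}$, define $U^y$ on these phases as follows. Set $U^y(\cdot,K)=0$ and $U^y(s,i)=y_i$, and impose the empirical version of \eqref{eq:clock} at all states other than $s$. The solution is unique, by contraction in each phase. It is independent of $\hat P_{sa}$, and it equals $\hat U$ when $y_i=\hat U(s,i)$ for all $i$.

For two vectors $y,y'$, the numbers $\epsilon_i=\|U^y(\cdot,i)-U^{y'}(\cdot,i)\|$ satisfy
\[
\epsilon_i\le\max\big\{\|y-y'\|,\ (1-1/\ell_i)\epsilon_i+\epsilon_{i+1}/\ell_i\big\}.
\]
Hence $\epsilon_i\le\max\{\|y-y'\|,\epsilon_{i+1}\}$, and so $\|U^y-U^{y'}\|\le\|y-y'\|$.

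There are at most $(2n^2)^R$ vectors $y$ with entries in $\{0,\eta,\dots,n^2\eta\}$. For each, apply \eqref{eq:bern} to $v=(U^y-U)_k^+$ with $\lambda=\Lambda R$. Also apply it to $v=U_k^+$ with $\lambda=\Lambda$. The probability that any of these fails is at most
\[
2(2n^2e^{-\Lambda})^R+2e^{-\Lambda}\le\frac{\delta}{n|\cS||\cA|},
\]
and there are at most $n|\cS||\cA|$ triples $(s,a,k)$.

Since $0\le\hat U(s,i)\le D(1)$ for $i\ge1$, one of the vectors $(U^y-U)_k^+$ is within $\eta$ of $f_k^+$. Replacing it by $f_k^+$ changes the left side of \eqref{eq:bern} by at most $2\eta$. It changes the right side by at most $\eta$, because $\Lambda R/n\le1/256$ by \eqref{eq:budget}. Adding the bounds for $U_k^+$ and $f_k^+$ gives \eqref{eq:conc}.
\end{proof}

The last lemma is a one-sided form of the total variance bound used in \cite{azar}.

\begin{lemma}
\label{lem:var}
Let $(x_t)$ be a finite Markov chain with transition matrix $Q$. Suppose $0\le\psi\le b$ and $\psi-Q\psi\le c$, where $b$ is a constant and $c$ is a nonnegative function. Then
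\[
\bE\sum_t\operatorname{Var}(\psi(x_{t+1})\mid x_t)\le b^2+2b\,\bE\sum_tc(x_t).
\]
\end{lemma}

\begin{proof}
We have $Q\psi^2-(Q\psi)^2=(Q\psi^2-\psi^2)+(\psi-Q\psi)(\psi+Q\psi)\le(Q\psi^2-\psi^2)+2bc$. Along the chain, the expectations of the first term telescope to at most $b^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Fix samples for which \eqref{eq:conc} holds. Let $\pi^*$ attain the maximum in \eqref{eq:clock}. Expectations below refer to trajectories $x_t=(s_t,\kappa_t)$ of the \emph{true} clock MDP, and sums stop at absorption. Let $\cE$ be the largest value of $\bE\sum_t\xi(x_t,a_t)$ over all initial states $(s,k)$ and the two policies $\pi^*$ and $\hat\pi$. It is finite, since the expected time spent in phase $k$ is at most $\ell_k$.

\smallskip
\emph{Step 1: reduction to $\cE$.} The equation for $\hat U$ gives
\begin{equation}
\label{eq:res}
w_kr(s,a)+P_{sa}\hat U_k^+-\hat U(s,k)\quad
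\begin{cases}
\le\xi(s,k,a)&\text{for all }a,\\
\ge-\xi(s,k,a)&\text{for }a=\hat\pi(s,k).
\end{cases}
\end{equation}
Let $U_{\hat\pi}\le U$ be the value of $\hat\pi$ in the true clock MDP. Summing \eqref{eq:res} along $\pi^*$ gives $U-\hat U\le\cE$. Summing it along $\hat\pi$ gives $\hat U-U_{\hat\pi}\le\cE$. Hence $\|f\|\le\cE$ and $U-U_{\hat\pi}\le2\cE$.

Any policy of the original MDP can be run in the clock MDP by ignoring the clock. Replacing the weights $d(t)$ by $w_{\kappa_t}$ changes any expected return by at most $B$. So $V^*\le U(\cdot,0)+B$ and $V_{\hat\nu}\ge U_{\hat\pi}(\cdot,0)-B$, which gives
\begin{equation}
\label{eq:loss}
\|V^*-V_{\hat\nu}\|\le2B+2\cE .
\end{equation}
Now fix a policy and an initial state that attain $\cE$, and let $Q$ be the resulting transition matrix. We sum \eqref{eq:conc} along the trajectory. For any function $\psi$, conditioning on $s_{t+1}$ shows that $\sd_{s_ta_t}(\psi^+_{\kappa_t})^2\le\operatorname{Var}(\psi(x_{t+1})\mid x_t)$.

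\smallskip
\emph{Step 2: the terms in $U$.} Rewards are nonnegative, so $QU\le U$. From the time the clock is first in block $j$, Lemma~\ref{lem:var} applies with $\psi=D(2^j)-U$, $b=D(2^j)$ and $c=0$. The expected time spent in block $j$ is at most $2^j$. By Cauchy--Schwarz, the first two terms of \eqref{eq:conc} contribute in this block at most
\[
\sqrt{2\Lambda2^j/n}\;D(2^j)+2\Lambda2^jD(2^j)/n\le2\sqrt{\Lambda/n}\;2^{j/2}D(2^j),
\]
where we used $\Lambda2^j/n\le1/256$. Phase $0$ lasts one step and has $0\le U_0^+\le D(1)$, so it obeys the bound for block $0$. Moreover,
\[
\sum_{j<J}2^{j/2}D(2^j)=\sum_{t\ge1}d(t)\sum_{j<J:\,2^j\le t}2^{j/2}\le4\sum_{t\ge1}d(t)\sqrt{\min\{t,n\}}=4\sqrt n\,\Phi(n).
\]
The first two terms thus contribute at most $10\sqrt\Lambda\,\Phi(n)$ in total.

\smallskip
\emph{Step 3: the terms in $f$.} Under $\hat\pi$, we have $U-QU\ge w_kr$, and \eqref{eq:res} gives $\hat U-Q\hat U\le w_kr+\xi$. So $f-Qf\le\xi$. Under $\pi^*$, we have $U-QU=w_kr$ and $\hat U-Q\hat U\ge w_kr-\xi$. So $(-f)-Q(-f)\le\xi$. Apply Lemma~\ref{lem:var} with $\psi=\cE+f$ or $\psi=\cE-f$ respectively, and with $b=2\cE$ and $c=\xi$. This gives
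\[
\bE\sum_t\sd_{s_ta_t}(f^+_{\kappa_t})^2\le8\cE^2 .
\]
By \eqref{eq:budget}, $\bE\sum_t2\Lambda(K-\kappa_t)/n\le1/128$. By Cauchy--Schwarz, the third term of \eqref{eq:conc} contributes at most $\sqrt{8/128}\,\cE=\cE/4$. The fourth contributes at most $\cE/128$. The fifth contributes at most $3\eta m\le3D(1)/n\le\Phi(n)$.

\smallskip
Altogether $\cE\le11\sqrt\Lambda\,\Phi(n)+\cE/2$, so $\cE\le22\sqrt\Lambda\,\Phi(n)$. By \eqref{eq:loss} and Lemma~\ref{lem:clock}, the loss is at most $(368\Lambda+44\sqrt\Lambda)\Phi(n)$. This is at most $400\Lambda\Phi(n)$ because $\Lambda>2$.
\end{proof}

\subsection{Lower Bound}

The rate $\Phi(n)$ cannot be improved for any discount function, apart from logarithmic factors. The instances below are of the type used in \cite{azar}, with the time scale chosen according to $d$.

\begin{theorem}[Minimax Lower Bound]
\label{th:lower}
Under \ref{a:d}, \ref{a:r} and \ref{a:s}, for every $n\ge1$ and every learning algorithm, there is an MDP with four states and two actions on which the output $\hat\nu$ satisfies
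\[
\|V^*-V_{\hat\nu}\|\ge\frac{\Phi(n)}{102\log_2(4n)}
\]
with probability at least $1/4$.
\end{theorem}

\begin{proof}
The states are $o,1,2,\bot$, and $\bot$ is absorbing. States $1$ and $2$ pay $1$, and the others pay $0$. Action $i$ at $o$, and either action at state $i$, leads to $\bot$ with probability $p_i$ and to state $i$ otherwise. The value of choosing $i$ at $o$ is $\sum_{t\ge1}d(t)(1-p_i)^t$.

For $1\le H\le n$, put $p'=1/(48H)$ and $p=p'-1/(48\sqrt{Hn})\ge0$. Consider the two instances $(p_1,p_2)=(p,p')$ and $(p',p)$. In each, the two actions at $o$ differ in value by
\[
\Delta_H=\sum_{t\ge1}d(t)\,[(1-p)^t-(1-p')^t].
\]
The data consist of $3n$ Bernoulli($p_i$) variables for each $i$. The Kullback--Leibler divergence of Bernoulli($p$) from Bernoulli($p'$) is at most $(p'-p)^2/(p'(1-p'))\le1/(24n)$. By Pinsker's inequality, the $3n$-fold products are within $1/4$ in total variation. The two data distributions are therefore within $1/2$.

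Guess the first instance if $\hat\nu$, started at $o$, chooses action $1$ with probability at least $1/2$, and guess the second otherwise. On one of the instances this guess is wrong with probability at least $1/4$. When it is wrong, the loss at $o$ is at least $\Delta_H/2$.

It remains to choose $H$. For $H\le t<2H$,
\[
(1-p)^t-(1-p')^t\ge t(p'-p)(1-p')^{t-1}\ge\frac{t}{48\sqrt{Hn}}\cdot\frac{23}{24}\ge\frac1{51}\sqrt{\frac tn}.
\]
For $H=n$ we have $p=0$, and for all $t\ge n$ the left side is at least $1-e^{-1/48}\ge1/51$. The intervals $[H,2H)$, for powers of two $H<n$, together with $[n,\infty)$, cover all $t\ge1$. There are at most $\log_2(4n)$ of these sets, so one of them contributes at least $\Phi(n)/\log_2(4n)$ to $\Phi(n)$. The corresponding $H$ has $\Delta_H\ge\Phi(n)/(51\log_2(4n))$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Optimal Policy}

In each case we check condition (b) of Theorem~\ref{th:main}. It is unaffected by changing finitely many weights or by rescaling, so any present bias may be added.

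\smallskip
\noindent\textbf{Mixtures of exponentials:} Let $d(t)=\int\gamma^t\,\omega(\mathrm d\gamma)$ for a finite positive measure $\omega$ on $[0,1)$. Then $(p(\theta)d)(t)=\int\gamma^tp(\gamma)\,\omega(\mathrm d\gamma)$. If the measure $|p|\omega$ gives no mass to $(0,1)$, this sequence is eventually zero. Otherwise let $\beta>0$ be the supremum of its support. Choose $0<\epsilon<\beta$ so that $p$ does not change sign on $[\beta-\epsilon,\beta]$. That interval contributes at least $c(\beta-\epsilon/2)^t$ in absolute value, for some $c>0$. The rest contributes $O((\beta-\epsilon)^t)$. So $d$ is regular.

\smallskip
\noindent\textbf{Hyperbolic discounting:} For $k,\alpha>0$ we have $(1+kt)^{-\alpha}=\bE e^{-ktX}$ with $X\sim\mathrm{Gamma}(\alpha,1)$. This is a mixture with $\rho_0=1$. Hence \emph{in every finite MDP, a precommitted hyperbolic agent has an optimal policy that follows a Blackwell optimal rule after finitely many steps.} The delay can be long. For $d(t)=1/(1+t)$ and $p(z)=(1+\epsilon)z-1$, the optimal policy of $M_p$ declines when $t<1/\epsilon-1$ and accepts when $t>1/\epsilon-1$.

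\smallskip
\noindent\textbf{Exponentially representable weights:} Let $d(t)=\sum_ic_i\beta_i^t$ with $1>\beta_1>\beta_2>\cdots>0$, where the series converges absolutely for large $t$. Then $(p(\theta)d)(t)=\sum_ic_ip(\beta_i)\beta_i^t$ is either zero or asymptotic to its first nonzero term. This recovers the existence theorem of \cite{cs} for these discount functions.

\smallskip
\noindent\textbf{Closed-form weights:} By Hardy's theorem \cite{hardy}, a real function built from $t$ and constants by finitely many arithmetic operations, exponentials and logarithms is eventually positive, eventually negative or eventually zero. This class is closed under shifts and linear combinations. So every discount function given by such a formula is regular. Examples are $\exp(-t^b)$ for any $b>0$, and $1/\ln(t+e)$.

\smallskip
\noindent\textbf{A non-example:} For an integer $b\ge4$, the function $d(t)=(t+1)^{-2}+(-1)^t(t+2)^{-b}$ is positive and decreasing. However, $((\theta-1)^bd)(t)=(-1)^{t+b}\,2^bt^{-b}(1+o(1))$ does not settle. A perturbation of arbitrarily high polynomial order can thus destroy eventual stationarity.

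\subsection{Learning Rates}

The table lists $\Phi(n)$ up to constant factors, which depend on $\alpha$ in the last three rows. By Theorems~\ref{th:upper} and~\ref{th:lower}, these are the minimax losses up to logarithmic factors.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
Discount function & $\Phi(n)$\\
\hline
QH with parameters $\sigma,\gamma$ & $\sigma\gamma\min\{(1-\gamma)^{-1},\,(1-\gamma)^{-3/2}n^{-1/2}\}$\\
$\mathbf 1\{t<H\}$, $H\ge2$ & $\min\{H,\,H^{3/2}n^{-1/2}\}$\\
$(1+t)^{-\alpha}$, $\alpha>3/2$ & $n^{-1/2}$\\
$(1+t)^{-\alpha}$, $\alpha=3/2$ & $n^{-1/2}\ln(2n)$\\
$(1+t)^{-\alpha}$, $1<\alpha<3/2$ & $n^{1-\alpha}$\\
\hline
\end{tabular}
\end{center}

The first two rows agree with the known exponential and finite-horizon rates \cite{azar,sidford,li}. For exponential weights, \cite{zc} has sharper logarithmic factors. The last three rows show a transition at $\alpha=3/2$: up to logarithmic factors, accuracy $\varepsilon$ takes $\varepsilon^{-\max\{2,\,1/(\alpha-1)\}}$ samples per state-action pair.

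\section{Conclusion}

A precommitted agent has an eventually stationary optimal policy in every finite MDP exactly when its discount function is regular. This covers hyperbolic discounting and all mixtures of exponentials, while one non-stationary step suffices only when the weights are geometric from time one on. For nonincreasing summable weights, $\Phi(n)$ determines the difficulty of learning up to logarithmic factors.

We have not bounded the number of non-stationary steps in terms of the MDP, and a logarithmic gap remains between Theorems~\ref{th:upper} and~\ref{th:lower}. Algorithm~\ref{alg} stores the empirical kernel, and we do not know whether a model-free method attains the same rate.

\end{document}
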